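# Short Proofs for ACO on the *n*-Bit Trap Problem and the Update Rules They Require

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Sun and Wang stated three theorems on ant colony optimization (ACO) for the *n*-bit trap problem: their basic algorithm does not converge in solution, it converges in value, and their MAX-MIN ant system (MMAS) with $m$ ants reaches the optimum in time $O(n^2m\log n)$. We give short, self-contained proofs, with two unspecified details of the algorithms fixed as the original arguments require. Value convergence is proved when unused components keep their pheromone or receive a deposit bounded away from zero. The bound on the expected time is proved for fixed parameters $b,c$ when MMAS reinforces the solution with the fewest ones found so far. Neither assumption can simply be dropped. If unused components only evaporate, value convergence fails. If MMAS reinforces the fittest solution, its expected time is exponential in $n$.

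**Index Terms**—ant colony optimization, deceptive problems, *n*-bit trap problem, multiplicative drift

## I. INTRODUCTION

Ant colony optimization builds random solutions from components whose weights, called pheromones, are adjusted as the search proceeds. On a deceptive problem these adjustments can lead away from the optimum. The *n*-bit trap problem is a standard example [2].

Two kinds of convergence are studied. An algorithm *converges in solution* if the probability of constructing an optimum in iteration $t$ tends to 1. It *converges in value* if the probability of having constructed one by iteration $t$ tends to 1. Gutjahr [3] gave early convergence results. Stützle and Dorigo [4] obtained value convergence from positive lower and finite upper bounds on the pheromones. Without a lower bound, constant evaporation can cause permanent stagnation; see the discussion in [5]. Convergence on first-order deceptive systems is the subject of [6] and of the paper of Chen, Sun and Wang [1], whose theorems we treat here.

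On the runtime side, Neumann and Witt [7] observed that a sufficiently strong pheromone update makes an ant behave like a mutation operator. For MMAS on OneMax, the bounds in [8, 9] combine fitness levels with the time the pheromones need to freeze. The sharper bound in [10] tracks pheromone sums and uses an inequality of Gleser. These analyses also cover slow evaporation, but they use a different update rule from [1]. A model with only two pheromone values is analyzed by Markov chains in [11].

This paper proves Theorems 1–3 of [1], keeping their numbers, from elementary invariants.

- **Convergence.** Suppose unused components keep their pheromone or receive a deposit bounded away from zero. Then one invariant interval gives both convergence theorems, by the idea of [4]. This replaces the recursion for expected pheromone ratios and the four lemmas used in [1].
- **Runtime.** With the parameters of [1] and large $n$, a single update sends every unreinforced pheromone to its lower bound. If the solution with the fewest ones is reinforced, one inequality then gives the runtime. No stages, waiting-time comparisons, freezing times or harmonic sums are needed. The reduction is in the spirit of [7]. The last step is the multiplicative drift argument of Doerr, Johannsen and Winzen [12], in the direct form of Doerr and Goldberg [13], and we write it out in full.

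The two assumptions above are used in the proofs of [1] but are missing from its statements. We show that Theorems 2 and 3 become false under other natural readings of the algorithms, so they cannot be proved without some such assumption. In particular, the $O(n^2m\log n)$ bound does **not** hold for the usual MMAS that reinforces the fittest solution.

Section II fixes the model. Sections III and IV deal with solution and value convergence, and Section V with the runtime. Section VI examines the experimental parameters of [1], and Section VII concludes.

## II. THE TRAP PROBLEM AND THE ANT COLONY ALGORITHM

Let $n\ge4$, let $h(s)$ be the number of ones in $s\in\{0,1\}^n$, and let $s^*=(0,\dots,0)$. The task is to maximize

$$f(s)=\begin{cases}h(s),&s\ne s^*,\\ n+1,&s=s^*.\end{cases}$$

Let $F_k$ be the sum of $f$ over the strings having value $k$ at a given position. Then

$$F_0=(n-1)2^{n-2}+n+1,\qquad F_1=(n+1)2^{n-2}.$$

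Put $\xi=F_0/F_1$. We have $0<\xi<1$, and $\xi\to1$ as $n\to\infty$.

A *component* is a choice of value $k\in\{0,1\}$ for a bit $j$. Its pheromone after $t$ iterations is $\tau_j^k(t)$. In iteration $t+1$, each of $m\ge1$ ants constructs a string. Given the past, all bits of all ants are independent, and bit $j$ is 0 with probability

$$\frac{\xi\,\tau_j^0(t)}{\xi\,\tau_j^0(t)+\tau_j^1(t)}.\tag{1}$$

We write $x_t$ for the string of the first ant in iteration $t$. We write $T$ for the first iteration in which some ant constructs $s^*$, with $T=\infty$ if there is none.

The algorithm $\mathrm{ACO}_{n\text{-bit}}$ of [1] fixes $\rho\in(0,1)$, starts from $\tau_j^k(0)=F_k$, and sets

$$\tau_j^k(t+1)=\rho\,\tau_j^k(t)+D.\tag{2}$$

The deposit $D$ is the mean fitness of the strings of iteration $t+1$ that use the component. Thus $1\le D\le n+1\le F_1$ whenever the component is used.

For an unused component this mean is undefined. We consider two conventions.

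- **Positive convention.** There is $d\in(0,1]$, independent of $t$, such that an unused component either keeps its pheromone or is updated by (2) with some $D\in[d,F_1]$.
- **Zero convention.** An unused component is updated by (2) with $D=0$.

The proof of value convergence in [1] belongs to the first setting: its inequality (9) assumes in every iteration a deposit bounded below by a positive constant.

## III. SOLUTION CONVERGENCE ON THE *N*-BIT TRAP PROBLEM

We use one lemma for each convention.

**Lemma 1.** Under the positive convention there is $q>0$, independent of $t$, such that, whatever the past, an ant gives each bit each of its two values with probability at least $q$.

**Proof.** Let $B=F_1/(1-\rho)$. The initial pheromones lie in $[d,B]$. They stay there, because $\tau\in[d,B]$ and $D\in[d,F_1]$ imply

$$d\le\rho\tau+D\le\rho B+F_1=B.$$

By (1), we may take $q=\xi d/(2B)$. Q.E.D.

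**Lemma 2.** Under the zero convention, with probability at least $\varepsilon=\exp(-mF_0/(1-\rho))>0$, every ant in every iteration sets the first bit to 1.

**Proof.** Suppose this has happened in the first $t\ge0$ iterations. Then $\tau_1^0(t)=\rho^tF_0$ and $\tau_1^1(t)\ge1$. By (1), it happens in the next iteration with probability at least

$$(1+\rho^tF_0)^{-m}\ge\exp(-m\rho^tF_0).$$

The product of these bounds over $t\ge0$ is $\varepsilon$. Q.E.D.

**Theorem 1.** For $n\ge4$ and under either convention, $\mathrm{ACO}_{n\text{-bit}}$ does not converge in solution on the *n*-bit trap problem.

**Proof.** An iteration misses $s^*$ if all its ants set the first bit to 1. In every iteration this has probability at least $q^m$ under the positive convention, and at least $\varepsilon$ under the zero convention. Q.E.D.

The argument in [1] goes through the claim that the expectation of $\tau_j^0(t)/\tau_j^1(t)$ tends to 0. The theorem does not need that claim. Under the positive convention it is false, since the ratio is always at least $d/B$.

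## IV. VALUE CONVERGENCE ON THE *N*-BIT TRAP PROBLEM

The same two lemmas decide value convergence.

**Theorem 2.** Let $n\ge4$. Under the positive convention, $\mathrm{ACO}_{n\text{-bit}}$ converges in value on the *n*-bit trap problem. Under the zero convention it does not.

**Proof.** Under the positive convention, Lemma 1 gives $x_t=s^*$ with probability at least $q^n$, whatever the past. Hence $P(T>t)\le(1-q^n)^t\to0$. Under the zero convention, Lemma 2 gives $P(T=\infty)\ge\varepsilon$. Q.E.D.

## V. RUNTIME ESTIMATION

The MMAS of [1] has constants $0<b<1$ and $c>0$. For $n>c$ it uses

$$\rho=\frac cn,\qquad \tau_{\min}=\frac{cn}{n-c},\qquad \tau_j^k(0)=bn.$$

The ants follow (1). After iteration $t\ge1$ one string $y_t$ is reinforced:

$$\tau_j^k(t)=\max\bigl\{\rho\,\tau_j^k(t-1)+bn\cdot\mathbf 1[\text{bit }j\text{ of }y_t\text{ is }k],\ \tau_{\min}\bigr\}.\tag{3}$$

This is equation (12) of [1], with the deposit and initial value used in the proof of Lemma 5 there.

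The definition in [1] does not specify $y_t$. The analysis there follows the "Hamming optimum", the string with the most zeros found so far, and treats it as the string the pheromones favour. We call this the **Hamming rule**: $y_t$ minimizes $h$ among all strings constructed in iterations $1,\dots,t$, with ties broken arbitrarily.

The next lemma holds however $y_t$ is chosen. Put

$$p=\frac{2c}{3bn}.$$

**Lemma 3.** There is $n_0=n_0(b,c)$ such that the following holds for $n\ge n_0$. We have $p\le1/3$, and for every $t\ge1$, given the past, an ant in iteration $t+1$ flips the bits of $y_t$ independently, each with a probability in $[p,2p]$.

**Proof.** Since $\tau_{\min}\to c$, we may assume $\tau_{\min}\le bn$ and $p\le1/3$. The number $M=bn/(1-\rho)$ satisfies

$$\rho M+bn=M,\qquad \rho M=b\,\tau_{\min}<\tau_{\min}.$$

By the first relation and induction, no pheromone exceeds $M$, so the components of $y_t$ have pheromone in $[bn,M]$. By the second, all other components have pheromone exactly $\tau_{\min}$.

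As $n\to\infty$, we have $\xi\to1$, $\tau_{\min}\to c$ and $M/(bn)\to1$. By (1), each flip probability is therefore $(1+o(1))\,c/(bn)=(3/2+o(1))\,p$, uniformly in the bit, the iteration and the past. Q.E.D.

**Theorem 3.** Fix $0<b<1$ and $c>0$. For every number $m\ge1$ of ants, MMAS with the Hamming rule satisfies $E[T]=O(n\log n)$ on the *n*-bit trap problem. Its expected time to reach the optimum is $O(n^2m\log n)$. The implied constants depend only on $b$ and $c$.

**Proof.** Let $n\ge n_0$ and $\gamma=p(1-2p)^{n-1}$. Since $np$ is a positive constant, $\gamma=\Theta(1/n)$.

By Lemma 3, the first ant flips a prescribed 1 of $y_t$, and no other bit, with probability at least $\gamma$. These $h(y_t)$ events are disjoint, and each forces $h(y_{t+1})\le h(y_t)-1$. Since $h(y_t)$ never increases,

$$E[h(y_{t+1})]\le(1-\gamma)\,E[h(y_t)].$$

Consequently, for $t\ge1$,

$$P(T>t)=P(h(y_t)\ge1)\le E[h(y_t)]\le n(1-\gamma)^{t-1}.\tag{4}$$

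The right side is at most 1 at $t_0=1+\lceil\gamma^{-1}\ln n\rceil$. Thus

$$E[T]=\sum_{t\ge0}P(T>t)\le t_0+\sum_{i\ge0}(1-\gamma)^i=t_0+\frac1\gamma=O(n\log n).$$

Each iteration takes $O(nm)$ operations. Q.E.D.

Inequality (4) also gives $T=O(n\log n)$ with probability at least $1-n^{-a}$, for any fixed $a>0$.

This completes the proofs of the three theorems. It remains to show that the choice of $y_t$ matters. Until $s^*$ appears, the Hamming rule reinforces the *least* fit string found so far, which is the opposite of usual practice.

Call a rule a **fitness rule** if $y_t$ is always a string constructed in iterations $1,\dots,t$ with $f(y_t)\ge f(x_t)$. Examples are best-so-far reinforcement, iteration-best reinforcement, and a single ant reinforcing its own string. The hardness of the trap function for the (1+1) evolutionary algorithm is classical [14]. The proof below adapts Doerr's comparison with random strings [15], together with a monotonicity property like that in [16, Lemma 6.1].

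**Theorem 4.** Fix $0<b<1$ and $c>0$, and let $n\ge n_0(b,c)$. On the *n*-bit trap problem, MMAS with any fitness rule satisfies

$$P(T\le t)\le mt\,(2/3)^n\quad\text{for all integers }t\ge0,\qquad E[T]\ge\frac{(3/2)^n}{4m}.$$

**Proof.** The choices of $y_t$ for $t\ge T$ do not affect $T$, so set $y_t=x_t$ for these $t$. For $t<T$, the functions $f$ and $h$ agree on both $x_t$ and $y_t$. Hence $h(y_t)\ge h(x_t)$ for all $t$.

Write $X\succeq Y$ if $P(X\ge a)\ge P(Y\ge a)$ for all $a$. Let $K\sim\mathrm{Bin}(n,1/3)$. We prove $h(x_t)\succeq K$ by induction. It holds for $t=1$, since the bits of $x_1$ are independently 1 with probability $1/(1+\xi)>1/3$.

Let $Z_k$ be a sum of $n$ independent Bernoulli variables, independent of $K$, of which $k$ have mean $1-2p$ and the rest have mean $p$. Because $p\le1-2p$, the function $g_a(k)=P(Z_k\ge a)$ is nondecreasing in $k$. Lemma 3 and the induction hypothesis give

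$$P(h(x_{t+1})\ge a)\ge E[g_a(h(y_t))]\ge E[g_a(h(x_t))]\ge E[g_a(K)]=P(Z_K\ge a).$$

To sample $Z_K$, take $n$ independent bits of mean $1/3$, keep each 1 with probability $1-2p$, change each 0 to 1 with probability $p$, and count the ones. The resulting bits are independent with mean

$$\tfrac13(1-2p)+\tfrac23p=\tfrac13.$$

So $Z_K$ has the law of $K$, which completes the induction.

It follows that $P(x_t=s^*)\le P(K=0)=(2/3)^n$. All ants of an iteration have the same law, so a union bound gives the first assertion. For $t=\lfloor(3/2)^n/(2m)\rfloor$ it yields $P(T\ge t+1)\ge1/2$. Therefore $E[T]\ge(t+1)/2\ge(3/2)^n/(4m)$. Q.E.D.

In particular, under a fitness rule the expected number $mE[T]$ of constructed strings is exponential in $n$, whatever $m$ is.

## VI. THE EXPERIMENTAL PARAMETERS

We report no new experiments, but the runtime experiment of [1] can be analyzed directly. Its stated parameters are $m=20$, $b=0.95$ and $c=0.95n$. Since this $c$ is not constant, Theorems 3 and 4 do not apply.

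With these values, $\rho=0.95$ and $\tau_{\min}=19n=\rho\tau_{\min}+bn$. All pheromones start at $0.95n$, and by (3) they all equal $19n$ after every update, whichever string is reinforced. Each ant therefore constructs $s^*$ independently with probability $(\xi/(1+\xi))^n<2^{-n}$.

Hence $E[T]>2^n/20$, which exceeds $1.6\times10^6$ for $n=25$. The reported iteration counts, close to $0.95\,n\log n$, are not consistent with (1) and (3) at these parameters.

## VII. CONCLUSIONS

Under the positive convention, both convergence theorems of [1] follow from one invariant interval. Under the Hamming rule with fixed $b$ and $c$, the $O(n^2m\log n)$ bound follows from the relation $\rho M<\tau_{\min}$ and one drift inequality. These assumptions carry real content. If unused components only evaporate, the optimum may never be found, and if MMAS reinforces by fitness, finding it takes exponential expected time.
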